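# Secret Correlation through a Public Encoder of Sufficient Capacity. Exact Equilibrium Utilities for Three Players and Public Noise.

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Treust and Lasaulce added to a repeated game with signals an encoder who sees the actions and broadcasts a public signal. They obtained an inner bound on the set of uniform equilibrium utilities. We study how far this bound can be improved under two assumptions. The monitoring has *public noise*: each player sees a common random signal and a deterministic function of the action profile. The encoder's capacity exceeds the Slepian–Wolf rate of every mixed action profile.

For three players, we determine the equilibrium set exactly. The min-max levels of the stage game are replaced by single-letter levels with one entropy constraint per punisher. The corresponding lower bound holds for every three-player monitoring structure and every capacity. For three or more players, under the same two assumptions, the perfect-monitoring region is exact for all utility functions if and only if no player has two opponents whose observations are partly hidden from him. Examples show that the gap can approach the whole utility range, and that the capacity threshold for punishing a player cannot be lowered by a constant factor.

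## 1 Introduction

What a group of players can inflict on a deviator depends on what they can hide from him. Suppose that two players win when they choose the same bit and a third player fails to guess it. Under perfect monitoring, their choices are independent given the past, and they can guarantee one win in four. With a secret common coin they would guarantee one in two.

Le Treust and Lasaulce [1] introduced a non-strategic encoder who observes the actions and sends at each stage a public symbol from a finite set $\mathcal S_0$. They use it to establish virtually perfect monitoring (VPM), which means that all players reconstruct past blocks of actions with high probability. Their folk theorem reads
$$\operatorname{conv}u(\mathcal R)\cap IR\ \subset\ NE^\infty_{enc}.\tag{1}$$
Here $\mathcal R$ is the set of mixed profiles that satisfy their information constraint, $IR$ is the set of vectors above the independent min-max levels, and $NE^\infty_{enc}$ is the set of uniform equilibrium utilities.

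One improvement of (1) is elementary. The definition of $NE^\infty_{enc}$ does not require VPM, so the encoder may watch a deterministic plan and name the first deviator. This replaces $\operatorname{conv}u(\mathcal R)$ by the whole feasible set.

The substantial question concerns $IR$. The deviator hears everything the encoder says, so one might expect that the encoder can at best reproduce perfect monitoring. It can do more. If each of two punishers has played a fair bit that the deviator did not see, announcing the sum of the bits modulo 2 gives them a secret coin. In general, the actions that create such secrets affect the utilities, are partly observed, and betray the secrets already in use. We solve this trade-off for two punishers.

- For three players, with any monitoring structure and any capacity, player $i$ can defend an explicit level $w_i$ (Theorem 2).
- With public noise and a capacity above a Slepian–Wolf threshold, he can be held to $w_i$ (Theorem 3). Public noise covers all public monitoring structures and all deterministic private ones.
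- Under these two assumptions we obtain $NE^\infty_{enc}$ exactly for three players. For any number $K\ge3$ of players, we identify the structures for which it always equals the perfect-monitoring region (Theorem 4).

The main obstacle is that the punishers have different private histories, which the encoder may correlate in an arbitrary way. We show that at every stage one of the two histories can play the role of a common key, with no loss in either punisher's entropy balance (Lemma 1).

Sec. 2 reviews earlier work. Sec. 3 states the coding result on which the punishments rest. Sec. 4 gives the results on equilibrium utilities and two examples, and Sec. 5 concludes. All proofs are in the appendices.

## 2 Related works

We first fix the notation. There are $K\ge3$ players, each with a finite set $\mathcal A_k$ of at least two actions and a finite signal set $\mathcal S_k$. A monitoring structure is a transition probability $\daleth:\mathcal A\to\Delta(\mathcal S)$ between the product sets. The *observation* of player $k$ at a stage is $y_k=(a_k,s_k)$. Logarithms are in base 2.

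A first line of work concerns coding. Encoders that restore monitoring are studied in [1, 2], building on Slepian and Wolf [3]. Key agreement by public discussion goes back to Maurer [4] and to Ahlswede and Csiszár [5]. Csiszár and Narayan [6, 7] treat helpers, and obtain keys by letting the terminals learn the whole source and then hashing it. Our code follows this idea. It also uses privacy amplification [8] and Ahlswede's reduction of random codes [9]. We adapt these tools to a source controlled in part by the eavesdropper and to a public channel of fixed capacity.

A second line concerns punishment levels. Lehrer [10] showed that signals can serve as a correlation device. With a mediator who sends private messages, Renault and Tomala [11] characterize the equilibrium utilities. Lehrer and Sorin [12] show that a deterministic public announcement can replace private recommendations when the players have free private messages to the mediator. In the model of [1], the only such messages are the actions. Gossner and Hörner [13] study, without an encoder, when the lowest equilibrium utility equals the independent min-max level.

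The closest result is due to Gossner and Tomala [14]. They compute the level that a team can enforce when its members observe one another's actions and the opponent's signal, and the opponent does not influence this signal. Valizadeh and Gohari [15] give a proof by hashing and remove the need to observe the opponent's signal. In both papers the team shares its information, so a single entropy has to be tracked. We borrow the entropy accounting of [14] and the recycling of keys by hashing from [15], and we handle the deviator's influence on the signals by Blackwell's approachability argument [16]. Wiretap codes are used in [17] to obtain an upper bound on a min-max level in a four-player example.

We know of no earlier formula that covers punishers with different observations throughout a class such as public monitoring. The step that makes this possible here is Lemma 1.

## 3 Key agreement from an arbitrarily varying information source

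### 3.1 Methodology

Fix a player $i$, the deviator, and write $b$ for his action. Fix also a pair $J$ of his opponents, labelled $J=\{1,2\}$. These two players use a secret to correlate their actions. The encoder then rebuilds a secret from what player $i$ has failed to learn.

**Definition 1 (Public noise).** The structure $\daleth$ has public noise if $s_k=(z,\psi_k(a))$ for every $k$, where $z$ is a common signal drawn from a law $W(\cdot|a)$ and the maps $\psi_k$ are deterministic.

**Definition 2 (Scheme and entropy loss).** A scheme $c$ for $(i,J)$ consists of a finite random variable $V$ and mixed actions $P_k(\cdot|v)$, $k\ne i$, which do not depend on $v$ when $k\notin J$. Given $V$, the opponents of $i$ play independently according to these mixed actions. A scheme and an action $b\in\mathcal A_i$ induce a law $p_{c,b}$ of $(V,a,s)$. The entropy loss of player $k\in J$ under this law is
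$$D_k(c,b)=H(s_i)-H(s_i,y_k|V)=I(V;s_i)-H(y_k|V,s_i).\tag{2}$$

In the last expression, the first term is what player $i$ learns about the secret. The second is the new information acquired by player $k$ and not by player $i$. We always have $|D_k|\le\Gamma:=\log|\mathcal A\times\mathcal S|$.

**Definition 3 (Run).** Let $\mathsf C$ be a finite set of schemes whose variable is uniform on $\{0,1\}^L$, with $L\ge0$. In a run of length $n$, the variables $V_1,\dots,V_n$ are independent and uniform. At step $t$, the opponents of $i$ play a scheme $c_t\in\mathsf C$ with variable $V_t$, and player $i$ plays $b_t$. The pair $(c_t,b_t)$ is an arbitrary function of $(c_r,b_r,s_{i,r})_{r<t}$ and of a random variable $\Theta$. This variable is independent of the $V_t$ and of the randomness that generates the opponents' actions and the signals of the run. We write
$$X=(V_t,a_t)_{t\le n},\qquad \Omega=(c_t,b_t,s_{i,t})_{t\le n}.$$

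### 3.2 Information constraints for resilient key agreement

The capacity that we need is governed by
$$\rho_i=\max_{k\ne i}\ \max_{P\in\prod_l\Delta(\mathcal A_l)}H_P(a|y_k),\qquad \rho=\max_i\rho_i.\tag{3}$$

**Theorem 1 (Coding result).** Assume public noise. Fix $L$, $\mathsf C$, $\kappa>0$ and $0<\delta<\kappa/5$. Let $\zeta$ be a uniform seed of $\lceil2\log n\rceil$ bits, independent of the run and of $\Theta$. There is a sequence $e_n\to0$ such that, for all large $n$, there are deterministic maps which compute

- from $(\zeta,c^n,X)$, a message $M$ of at most $n(\rho_i+4\delta)$ bits, which includes $\zeta$;
- from $(\zeta,c^n,X)$, a key $G$ of $\lfloor n(\kappa-5\delta)\rfloor$ bits;
- from $(M,c^n,V^n,y_k^n)$, an estimate $G_k$ of the key, for $k=1,2$,

with the following property. For every run that satisfies almost surely
$$\sum_{t=1}^n\big(L-D_k(c_t,b_t)\big)\ge\kappa n,\qquad k=1,2,\tag{4}$$
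the law of $(\Theta,\Omega,M,G,G_1,G_2)$ is within total variation distance $e_n$ of the law of $(\Theta,\Omega,M,U,U,U)$, where $U$ is uniform and independent of $(\Theta,\Omega,M)$.

Condition (4) contains one constraint per punisher. A run consumes $Ln$ secret bits and returns about $Ln-\max_k\sum_tD_k$ of them. Theorem 2 will show that, when no other opponent has anything to hide, no use of the encoder gives a harsher punishment than this one.

The rate (3) is natural in the setting of [1]. By the converse in [3], VPM of every mixed profile requires $\log|\mathcal S_0|\ge\rho$, even when nobody deviates. Apart from the case of equality, our capacity assumption therefore holds whenever the encoder can establish VPM for all mixed profiles. It also holds whenever $|\mathcal S_0|>|\mathcal A|/2$.

In the game, the seed will be read off the actions of player 1, so the encoder remains deterministic.

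## 4 Equilibrium utilities of the encoder-assisted repeated game

### 4.1 Game formulation and main results

We use the model of [1]. Player $k$ has a utility function $u_k:\mathcal A\to\mathbb R$. The strategies of the encoder and of player $k$ are sequences of maps
$$\sigma^t:\mathcal A^{t-1}\times\mathcal S_0^{t-1}\to\mathcal S_0,\qquad \tau_k^t:(\mathcal A_k\times\mathcal S_k\times\mathcal S_0)^{t-1}\to\Delta(\mathcal A_k).$$
Let $\gamma_k^T(\sigma,\tau)$ be the expected average utility of player $k$ over the first $T$ stages.

**Definition 4 (Equilibrium utilities).** A pair $(\sigma,\tau)$ is a uniform equilibrium if, for each $k$, the sequence $\gamma_k^T(\sigma,\tau)$ converges and
$$\sup_{\tau'_k}\gamma_k^T(\sigma,\tau_k',\tau_{-k})-\gamma_k^T(\sigma,\tau)\longrightarrow0.$$
The set of limit utility vectors of uniform equilibria is $NE^\infty_{enc}$.

The independent min-max level is $\upsilon_i=\min_{P_{-i}}\max_bu_i(P_{-i},b)$, where $P_{-i}$ ranges over product distributions. We set $IR=\{x:x_i\ge\upsilon_i\text{ for all }i\}$.

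**Definition 5 (Hidden opponents).** An action $b$ of player $i$ *exposes* player $k$ if $y_k$ is a function of $s_i$ on the set $\{(a,s):a_i=b,\ \daleth(s|a)>0\}$. Player $k$ is *hidden* from $i$ if some action of $i$ does not expose him.

**Definition 6 (Encoder-assisted level).** Let $u_i(c,b)$ be the expected utility under $p_{c,b}$. Define
$$w_i^J=\sup_{\lambda_1,\lambda_2\ge0}\ \inf_c\ \max_{b\in\mathcal A_i}\Big[u_i(c,b)+\lambda_1D_1(c,b)+\lambda_2D_2(c,b)\Big].\tag{5}$$
When $J$ contains all the opponents hidden from $i$, we write $w_i$. This is always the case for $K=3$.

The bracket depends on $V$ only through the law of $(a_1,a_2)$ and the $2|\mathcal A_i|$ entropies $H(s_i,y_k|V)$. By Carathéodory's theorem, $V$ needs at most $|\mathcal A_1||\mathcal A_2|+2|\mathcal A_i|$ values. Taking $\lambda=0$ shows that $w_i^J$ is at least the correlated min-max level. Taking $V$ constant gives $D_k\le0$, hence $w_i^J\le\upsilon_i$.

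**Theorem 2 (Lower bound).** Let $\daleth$ and $\mathcal S_0$ be arbitrary, and let $J$ contain all the opponents hidden from $i$. For every $(\sigma,\tau_{-i})$ and every $\epsilon>0$, player $i$ has a strategy $\tau_i$ such that $\gamma_i^T(\sigma,\tau)\ge w_i^J-\epsilon$ for all $T$.

**Theorem 3 (Punishment).** Assume public noise and $\log|\mathcal S_0|>\rho_i$. For every pair $J$ of opponents of $i$, there is $(\sigma,\tau_{-i})$ such that
$$\limsup_{T\to\infty}\ \sup_{\tau_i}\gamma_i^T(\sigma,\tau)\le w_i^J.$$

**Theorem 4 (Exact folk theorem).** Assume public noise and $\log|\mathcal S_0|>\rho$.

(a) If $K=3$, or more generally if every player has at most two hidden opponents, then
$$NE^\infty_{enc}=\operatorname{conv}u(\mathcal A)\cap\{x:\ x_i\ge w_i\ \text{for all }i\}.$$

(b) For every $K\ge3$, the equality $NE^\infty_{enc}=\operatorname{conv}u(\mathcal A)\cap IR$ holds for all utility functions if and only if every player has at most one hidden opponent.

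Under public monitoring with full support, every opponent is hidden. By part (b), for some utility functions the encoder then sustains outcomes that perfect monitoring cannot sustain, however small the noise is. To do so it must withhold information: during a punishment, our encoder does not give VPM to the deviator.

### 4.2 Application to two coordination games

We first solve a version of the game from the introduction. Its utilities are those of a classical example of secret correlation (see [14]).

Player $k\in\{1,2\}$ chooses two bits $(\alpha_k,\beta_k)$, and player 3 chooses a bit $b$. Set
$$u_1=u_2=\mathbf 1\{\alpha_1=\alpha_2\ne b\},\qquad u_3=1-u_1.$$
The monitoring is public. The signal consists of $\alpha_1$, $\alpha_2$, $b$ and a copy of each $\beta_k$, flipped independently with probability $p_k$. Let $h$ be the binary entropy function, and let $h^\star=\min\{h(p_1),h(p_2)\}$.

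**Proposition 1.** In this game $w_3=(3-h^\star)/4$. If $|\mathcal S_0|\ge3$, then
$$NE^\infty_{enc}=\Big\{(1-x,1-x,x):\ \tfrac{3-h^\star}{4}\le x\le1\Big\}.$$
Player 3 can defend $3/4$ if the encoder is removed, and also if the monitoring is made perfect.

Thus neither the noise nor the encoder lowers the level on its own. Together they lower it by an amount set by the punisher who is more closely watched.

The second game measures the possible gap and the role of the capacity. Let $2\le m<q$. Player $k\in\{1,2\}$ chooses $(\alpha_k,\beta_k)\in\{1,\dots,q\}^2$, and player 3 chooses a subset $b\subset\{1,\dots,q\}$ of size $m$. The public signal is $(\alpha_1,\alpha_2,b)$, and
$$u_1=u_2=\mathbf 1\{\alpha_1=\alpha_2\notin b\},\qquad u_3=1-u_1.$$

**Proposition 2.** In this game $\rho_3=\log q$, $\upsilon_3\ge1-1/m$ and $w_3=m/q$. For every $\mathcal S_0$ and every $(\sigma,\tau_1,\tau_2)$, player 3 has a strategy such that, for all $T$,
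$$\gamma_3^T\ge1-\frac{1+\log|\mathcal S_0|}{\log m}.$$

Take $m=\lceil q/\log q\rceil$ and let $q\to\infty$. The perfect-monitoring region, which contains the inner bound (1), shrinks to one endpoint of the feasible segment. With $|\mathcal S_0|=q+1$, the set $NE^\infty_{enc}$ tends to the whole segment, by Theorem 3 and Lemma 4 below.

With capacity at most $\theta\rho_3$, for a fixed $\theta<1$, player 3 defends $1-\theta-o(1)$ although $w_3\to0$. Hence Theorem 3 becomes false if $\rho_i$ is replaced by $\theta\rho_i$.

## 5 Conclusion

For three players, public noise and a capacity above $\rho$, the equilibrium set of the encoder-assisted game of [1] is now known exactly. Its lower boundary is given by (5), which involves one entropy constraint for each punisher.

Three cases remain open. With three or more hidden opponents, Lemma 1 does not apply, and keys shared by different subgroups may be useful. With noisy private signals, Theorem 2 still holds, but we do not claim that it is tight. Below the capacity $\rho_i$, Proposition 2 shows that the level depends on $|\mathcal S_0|$, and we have no formula for this dependence.

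## Appendix A. Proof of Theorem 1

We first construct a random code and then reduce its randomness to the seed. Constants in $O(\cdot)$ do not depend on the run.

**Parameters.** Fix $k\in J$, $c\in\mathsf C$ and a value $v$. Given $V=v$, the opponents of $i$ play a product distribution. Consider the compact convex set of kernels $q(a|y_k)$ whose entries are all at least $(1-2^{-\delta})/|\mathcal A|$.

For any mixed action of player $i$, mix the posterior law of $a$ given $y_k$, with weight $2^{-\delta}$, and the uniform law. By (3), this kernel satisfies $\mathbb E[-\log q(a|y_k)]\le\rho_i+\delta$. The expectation is convex and continuous in $q$, and linear in the mixed action. By the minimax theorem, there is a kernel $q_{k,c,v}$ in the set such that
$$\mathbb E_{c,b}\big[-\log q_{k,c,v}(a|y_k)\ \big|\ V=v\big]\le\rho_i+\delta\qquad\text{for all }b.\tag{6}$$

**Typical runs.** Given $(c^n,z^n)$, a sequence $x=(v_t,a_t)_t$ determines all the $b_t$ and all the signals. Define
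$$\begin{aligned}
\ell(x)&=-\sum_t\log p_{c_t,b_t}(v_t,a_t|s_{i,t}),\\
\ell_k(x)&=-\sum_t\log p_{c_t,b_t}(a_t|v_t,y_{k,t},s_{i,t}),\\
\ell'_k(x)&=-\sum_t\log q_{k,c_t,v_t}(a_t|y_{k,t}).
\end{aligned}$$
The first two are $+\infty$ if some step has probability zero. Put
$$\bar\ell=\sum_tH_{c_t,b_t}(V,a|s_i),\qquad \bar\ell_k=\sum_tH_{c_t,b_t}(a|V,y_k,s_i).$$
By (3), $\bar\ell_k\le n\rho_i$. Since the noise is public, $y_k$ is a function of $(a,s_i)$. Hence, by (2) and (4),
$$\bar\ell-\bar\ell_k=\sum_tH_{c_t,b_t}(V,y_k|s_i)=\sum_t\big(L-D_k(c_t,b_t)\big)\ge\kappa n.\tag{7}$$

Along the run, the summands of $\ell$, $\ell_k$ and $\ell'_k$ are bounded. Condition each summand on $\Theta$ and the earlier steps. For $\ell$ and $\ell_k$, the conditional means are the summands of $\bar\ell$ and $\bar\ell_k$. For $\ell_k'$, they are at most $\rho_i+\delta$ by (6). Martingale differences are orthogonal, so Chebyshev's inequality gives, with probability $1-O(1/n)$ and for both $k$,
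$$\ell(X)\ge\bar\ell-\delta n,\qquad \ell_k(X)\le\bar\ell_k+\delta n,\qquad \ell'_k(X)\le n(\rho_i+2\delta).\tag{8}$$

**Encoding function.** Let
$$m=\lceil n(\rho_i+3\delta)\rceil,\qquad r=\Big\lceil\max_k\bar\ell_k+2\delta n\Big\rceil\le m,\qquad \nu=\lfloor n(\kappa-5\delta)\rfloor.$$
Write $\varphi(x)=(b_t,\psi_i(a_t))_t$. Draw three independent, uniformly random functions $F=(F_0,F_1,F_2)$, with outputs of $m$, $m$ and $\nu$ bits respectively. The message consists of

- the integer $r$;
- the first $m-r$ bits of $F_0(\varphi(X))$;
- the first $r$ bits of $F_1(X)$.

The key is $G=F_2(X)$. Player $i$ already knows $r$ and $\varphi(X)$, so only the last item can reveal anything to him.

**Decoding function.** Player $k$ knows $z^n$. He calls $x$ a *candidate* if it agrees with $V^n$, produces his observations $y_k^n$, and satisfies
$$\ell_k(x)\le r-\delta n,\qquad \ell'_k(x)\le n(\rho_i+2\delta).$$
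If exactly one candidate $x$ matches the two transmitted strings, he sets $G_k=F_2(x)$. Otherwise he takes a default value.

**Error probability.** Under (8), $X$ is a candidate. The numbers $2^{-\ell'_k(x)}$ sum to at most 1 over the candidates, so there are at most $2^{n(\rho_i+2\delta)}$ candidates. Each one with $\varphi(x)\ne\varphi(X)$ matches with probability $2^{-m}$.

The numbers $2^{-\ell_k(x)}$ sum to at most 1 over the candidates with $\varphi(x)=\varphi(X)$, so there are at most $2^{r-\delta n}$ of these. Each one other than $X$ matches with probability $2^{-r}$. Therefore
$$\Pr(G_k\ne G)\le O(1/n)+2\cdot2^{-\delta n}.\tag{9}$$

**Secrecy.** Fix $\Theta$. The joint probability of $(x,\omega)$ is $\prod_tp_{c_t,b_t}(v_t,a_t,s_{i,t})$ if $\omega$ is consistent with the rule that selects the $(c_t,b_t)$, and is zero otherwise. So the law of $X$ given $\Theta$ and $\Omega=\omega$ is
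$$\pi_\omega=\prod_tp_{c_t,b_t}(\cdot|s_{i,t}).$$
It depends neither on $\Theta$ nor on the rule.

Fix $\omega$ satisfying (4). This fixes $r$, $\bar\ell$ and $\varphi(X)$. Let $E_\omega=\{x:\pi_\omega(x)\le2^{-\bar\ell+\delta n}\}$. Let $Z(x)$ consist of the first $r$ bits of $F_1(x)$, followed by $F_2(x)$. By (7),
$$r+\nu\le\bar\ell-3\delta n+1.$$
For each string $\xi$, the quantity $\pi_\omega\{x\in E_\omega:Z(x)=\xi\}$, as a function of $F$, has mean $2^{-r-\nu}\pi_\omega(E_\omega)$ and variance at most $2^{-r-\nu-\bar\ell+\delta n}$. The sum over $\xi$ of the standard deviations is thus at most
$$2^{(r+\nu-\bar\ell+\delta n)/2}\le\sqrt2\cdot2^{-\delta n}.$$
On average over $F$, the distance from the law of $Z(X)$ to the uniform law is therefore at most $\pi_\omega(E_\omega^c)+2^{-\delta n}$. The distance between the laws of $(M,G)$ and $(M,U)$ is at most twice as large. By (8), $\mathbb E\,\pi_\Omega(E_\Omega^c)=O(1/n)$.

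**Reduction to the seed.** Let $e(\omega,F)\in[0,1]$ be the distance between the laws of $(M,G,G_1,G_2)$ and $(M,U,U,U)$ when $X$ has law $\pi_\omega$. Since $\omega$ contains $c^n$ and $z^n$, this number depends only on $(\omega,F)$. By (9) and the secrecy bound, $\mathbb E\,e(\Omega,F)=O(1/n)$ for every run satisfying (4).

Draw one independent triple $F^\zeta$ for each seed. There are at least $n^2$ seeds. For a given $\omega$, Hoeffding's inequality shows that the average of $e(\omega,F^\zeta)$ over the seeds exceeds $\mathbb E_Fe(\omega,F)+n^{-1/4}$ with probability at most $\exp(-2n^{3/2})$. There are only $2^{O(n)}$ sequences $\omega$. So for large $n$, some choice of the triples avoids all these events.

Fix this choice, use $F^\zeta$, and append $\zeta$ to the message. The message has $m+O(\log n)\le n(\rho_i+4\delta)$ bits, and the theorem holds with $e_n=O(n^{-1/4})$. ∎

## Appendix B. Proof of Theorem 2

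### B.1 Replacing two private histories by a common variable

**Lemma 1.** Let $(V_1,V_2)$ be a pair of finite random variables. Given this pair, let the opponents of $i$ play independently. Suppose that the mixed action of player $k\in\{1,2\}$ depends only on $V_k$, and that the other mixed actions are fixed. Then there is a scheme $c$ with the same law of $a_{-i}$ such that, for both $k$ and every action $b$,
$$D_k(c,b)\le H(s_i)-H(s_i,y_k|V_k),\tag{10}$$
where the entropies are computed under $b$.

*Proof.* We keep the variable that carries less information about the actions. By symmetry, assume
$$I(V_1;a_{-i})\le I(V_2;a_{-i}).\tag{11}$$
This comparison does not involve $b$. Given $V_1$, the opponents' actions are independent. So $V=V_1$, with the conditional laws of the actions, defines a scheme $c$ with the same law of $a_{-i}$. For $k=1$, (10) is an equality.

For $k=2$, fix $b$ and put $\xi=(s_i,y_2)$. We must show that $I(V_1;\xi)\le I(V_2;\xi)$. Since $(V_1,V_2)$ and $\xi$ are independent given $a_{-i}$,
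$$I(V_j;\xi)=I(V_j;a_{-i})-I(V_j;a_{-i}|\xi),\qquad j=1,2.\tag{12}$$
The joint probability of $(v_1,v_2,a_{-i},\xi)$ is
$$\Big[p(v_1,v_2)P_2(a_2|v_2)\Big]\cdot\Big[P_1(a_1|v_1)\,p(\xi|a_{-i},b)\prod_{l\ne i,1,2}P_l(a_l)\Big].$$
The value of $\xi$ determines $a_2$. Once $\xi$ is fixed, the first factor depends only on $(v_1,v_2)$ and the second only on $(v_1,a_{-i})$. Thus $V_2-V_1-a_{-i}$ is a Markov chain conditionally on $\xi$, and
$$I(V_2;a_{-i}|\xi)\le I(V_1;a_{-i}|\xi).$$
Together with (11) and (12), this gives the claim. ∎

### B.2 The defending strategy

Fix $(\sigma,\tau_{-i})$. Choose $(\lambda_1,\lambda_2)$ for which the infimum in (5) is at least $w_i^J-\epsilon$. Let $\Omega^t$ be the history of player $i$ before stage $t$, including the encoder's symbols, and let $Y_k^t=(y_{k,r})_{r<t}$.

We define a pure strategy by induction on $t$. Condition on a value of $\Omega^t$ of positive probability. The opponents outside $J$ are not hidden, so their histories, and hence their mixed actions, are determined. The mixed action of $k\in J$ is a function of $Y_k^t$. Apply Lemma 1 to the conditional law of $(Y_1^t,Y_2^t)$, and call the resulting scheme $c_t$. Player $i$ plays an action $b_t$ such that
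$$u_i(c_t,b_t)+\lambda_1D_1(c_t,b_t)+\lambda_2D_2(c_t,b_t)\ge w_i^J-\epsilon.\tag{13}$$
His expected utility at stage $t$ is $\mathbb E\,u_i(c_t,b_t)$.

Let $\Psi_k^t=H(Y_k^t|\Omega^t)$. Conditioning on the encoder's new symbol cannot increase entropy, so
$$\begin{aligned}
\Psi_k^{t+1}&\le H(Y_k^t,y_{k,t}\,|\,\Omega^t,s_{i,t})\\
&=\Psi_k^t+H(s_{i,t},y_{k,t}\,|\,Y_k^t,\Omega^t)-H(s_{i,t}\,|\,\Omega^t)\\
&\le\Psi_k^t-\mathbb E\,D_k(c_t,b_t).
\end{aligned}$$
The equality is the chain rule, and the last step is (10). Since $\Psi_k^1=0$ and $\Psi_k^{T+1}\ge0$, we get $\sum_{t\le T}\mathbb E\,D_k(c_t,b_t)\le0$ for both $k$. Taking expectations in (13) and summing over $t\le T$ proves the theorem. ∎

## Appendix C. Proof of Theorem 3

Multiplying $u_i$ by a positive constant multiplies (5) by that constant. We may therefore assume $|u_i|\le1$. Write $w=w_i^J$, so that $|w|\le1$. Let $B_k$ be the set of actions of $i$ that expose $k$. The capacity assumption implies $|\mathcal S_0|\ge2$.

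### C.1 Two preliminary lemmas

Player $i$ can block the creation of a first key by playing exposing actions. The first lemma shows that he gains nothing by doing so.

**Lemma 2.** For $k\in J$ and $\epsilon>0$, there is a product distribution $P^{(k)}$ on $\mathcal A_{-i}$, with full support, such that $u_i(P^{(k)},b)\le w+\epsilon$ for all $b\in B_k$.

*Proof.* We may assume $B_k\neq\emptyset$. In (5), take $\lambda_k=\Lambda\ge1$ and let the other multiplier be zero. There is a scheme $c$ with
$$u_i(c,b)+\Lambda D_k(c,b)\le w+1/\Lambda\qquad\text{for all }b.$$
For $b\in B_k$ we have
$$D_k(c,b)=I(V;s_i)\ge I(V;a_k)\ge I(a_1;a_2)\ge0.$$
Hence $u_i(c,b)\le w+1/\Lambda$ on $B_k$, and $I(a_1;a_2)\le3/\Lambda$. Let $\Lambda\to\infty$ and take a limit point of the laws of $a_{-i}$. It is a product distribution that gives at most $w$ against each $b\in B_k$. A small perturbation of its factors gives full support. ∎

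The second lemma is Blackwell's argument [16], applied to the utility and the two losses.

**Lemma 3.** For $\eta>0$, there are $L\ge1$ and a finite set $\mathsf C$ of schemes with variable uniform on $\{0,1\}^L$ such that the following holds for all large $d$. Divide $n=d^2$ steps into $d$ segments of length $d$. One scheme of $\mathsf C$ can be chosen for each segment, as a function of the actions of $i$ in the earlier segments, so that for every sequence $b^n$,
$$\sum_tu_i(c_t,b_t)\le n(w+2\eta),\qquad \sum_tD_k(c_t,b_t)\le2\eta n\quad(k=1,2).\tag{14}$$

*Proof.* The vector $g(c,b)=(u_i(c,b)-w,\ D_1(c,b),\ D_2(c,b))$ is uniformly bounded. Let $\mu=(\mu_0,\mu_1,\mu_2)$ be a probability vector. If $\mu_0>0$, then (5) gives $\inf_c\max_b\mu\cdot g(c,b)\le0$. The left-hand side is Lipschitz in $\mu$, so the inequality holds on the whole simplex.

The vector $g$ is continuous in the law of $V$. Hence the open sets $\{\mu:\max_b\mu\cdot g(c,b)<\eta\}$, for schemes in which $V$ has dyadic probabilities, cover the simplex. Take a finite subcover $\mathsf C$. For a common $L$, each $V$ is a function of $L$ uniform bits. By (2), using these bits as the variable does not change $g$.

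Let $\tilde g_j$ be the average of $g(c_t,b_t)-(\eta,\eta,\eta)$ over segment $j$. Let $\Sigma_j=\tilde g_1+\dots+\tilde g_j$, with coordinatewise positive part $\Sigma_j^+$. For segment $j+1$, choose a scheme whose open set contains the normalization of $\Sigma_j^+$, or any scheme if $\Sigma_j^+=0$. Then $\Sigma_j^+\cdot\tilde g_{j+1}\le0$, and in Euclidean norm
$$\|\Sigma_{j+1}^+\|^2\le\|\Sigma_j^++\tilde g_{j+1}\|^2\le\|\Sigma_j^+\|^2+O(1).$$
Thus $\|\Sigma_d^+\|=O(\sqrt d)\le\eta d$ for large $d$, which gives (14). ∎

### C.2 Construction of the strategies

Fix $\epsilon\in(0,1)$. We construct $(\sigma,\tau_{-i})$ and a constant $C$ such that
$$\mathbb E\sum_{t\le T}\big(u_i(a_t)-w\big)\le9\epsilon T+C\qquad\text{for all }T\text{ and }\tau_i.\tag{15}$$
If $B_k=\mathcal A_i$ for some $k\in J$, playing $P^{(k)}$ forever is enough. We assume that this is not the case.

**Parameters.** Since $P^{(k)}$ has full support, there is $\kappa_0\in(0,1]$ such that $H(y_k|s_i)\ge\kappa_0$ under $(P^{(k)},b)$, for both $k$ and all $b\notin B_k$. Put $\eta=\epsilon\kappa_0/20$ and take $L$ and $\mathsf C$ from Lemma 3. Choose $\delta>0$ with $\delta<\eta/5$ and $\rho_i+4\delta\le\log|\mathcal S_0|$. Then the message of a run fits into as many public symbols as the run has steps. Finally, let
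$$N=\lceil L/\eta\rceil,\qquad n=d^2,\qquad n_0=\lceil\epsilon Nn/2\rceil,$$
where $d$ is large and is chosen last.

The strategies proceed in cycles, each of which ignores the previous ones. A cycle has three phases.

**Collection phase.** The opponents play $P^{(1)}$ independently at each stage. A stage is *counted* if $b\notin B_1$. The encoder reports at the next stage whether it was counted. This part ends one stage after the $n_0$-th counted stage, when the last report has been received. The extra stage is never counted. The same is then done with $P^{(2)}$ and $B_2$. If the phase has not ended after $Nn$ stages, the cycle is abandoned and a new one begins.

**First key.** The $2n_0$ counted stages form a run with $L=0$. All its losses are nonpositive, and $D_k\le-\kappa_0$ on $n_0$ of its steps. So (4) holds with $\kappa=\kappa_0/2$.

Player 1 generates the seed by mixing uniformly over two actions for $O(\log n)$ stages. The encoder then sends the message of Theorem 1 in $2n_0$ stages. For large $n$, the length of the key is at least
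$$\kappa_0n_0/2\ge5\eta Nn\ge(2L+3\eta N)n.$$
The encoder and players 1 and 2 each place their version of the key in a stock.

**Main phase.** There are $N$ blocks. Each block is a run of length $n$ whose variables $V_t$ are the next $Ln$ unused bits of the stock. The encoder selects the schemes by Lemma 3, and announces each one during $\lceil\log|\mathsf C|\rceil$ additional stages before its segment. After the block, player 1 generates a new seed. Whenever no action has been specified, a player uses a fixed pure action.

By (14), each block satisfies (4) with $\kappa=L-2\eta$. Theorem 1 thus yields a key of at least $(L-3\eta)n$ bits. For $j<N$, the message of block $j$ is sent during the $n$ steps of block $j+1$, and the key is then added to the stock. Before block $j\ge2$, the stock contains at least
$$(2L+3\eta N)n-(j-1)Ln+(j-2)(L-3\eta)n\ge Ln$$
bits, so it is never exhausted.

### C.3 Utility of the deviator

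Call *service stages* all the stages of a cycle except the steps of the blocks and the collection stages at which $P^{(k)}$ meets an action in $B_k$. Their number is at most $4n_0+O(Nd)\le3\epsilon Nn$ for large $d$. Every cycle, abandoned or not, lasts between $Nn$ and $5Nn$ stages. The *excess* of a set of stages is the sum of $u_i(a_t)-w$ over it.

**Ideal keys.** Fix a strategy of player $i$ for one cycle. By Kuhn's theorem we may take it to be pure. Suppose first that every triple $(G,G_1,G_2)$ is replaced by three copies of a fresh uniform string.

At each step of a block, $V_t$ is then independent of $(c_t,b_t)$. By (14), the blocks have expected excess at most $2\eta Nn\le\epsilon Nn$. By Lemma 2, the collection stages that are not service stages have expected excess at most $\epsilon Nn$. The service stages contribute at most $6\epsilon Nn$. The total is at most $8\epsilon Nn$.

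**Actual keys.** Number the runs $0,\dots,N$, where run 0 is the collection. Let $\mathsf H_j$ be the process in which the keys of runs $0,\dots,j-1$ are ideal and the others are actual. In $\mathsf H_j$, run $j$ satisfies Definition 3, for the following reasons.

- For $j\ge1$, its variables are ideal bits that have not been used before. Take for $\Theta$ the earlier play, the earlier messages, all the other ideal bits, and the randomness of the signals in the announcement stages.
- For $j=0$, whether a stage is counted is determined by the past and by $b_t$, before the opponents' actions and the signals are drawn. We may therefore generate the counted and the uncounted stages from two independent sources of randomness, and put the second source in $\Theta$. If the cycle is abandoned, complete the run with fictitious steps in which $i$ plays non-exposing actions. The key is then unused.

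The play up to the end of run $j$ has the same law in $\mathsf H_j$ and $\mathsf H_{j+1}$. In both processes, the later play is generated by the same rule from $(\Theta,\Omega,M)$, the three versions of the key, and fresh randomness. By Theorem 1, its two laws are at distance $o(1)$ as $d\to\infty$, uniformly in the strategy of $i$.

The expected excesses of the cycle in $\mathsf H_j$ and $\mathsf H_{j+1}$ therefore differ by $o(n)$. Since $N$ is fixed, the actual process $\mathsf H_0$ has expected excess at most $9\epsilon Nn$ for large $d$.

This bound holds conditionally on any history preceding the cycle. At most $T/(Nn)+1$ cycles begin by stage $T$, and truncating the last one changes its excess by at most $10Nn$. This proves (15) with $C=19Nn$.

### C.4 Conclusion

By (15), for each integer $l\ge1$ there are strategies whose expected excess over any horizon $T$ is at most $T/l+C_l$, for some $C_l\ge1$. Use them in succession, the $l$-th for $T_l\ge l(C_l+C_{l+1})$ stages. If $T$ lies in the $l$-th period, the expected excess is at most
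$$C_1+\sum_{j<l}\frac{2T_j}{j}+\frac1l\Big(T-\sum_{j<l}T_j\Big)=o(T),$$
uniformly in $\tau_i$. ∎

## Appendix D. Proof of Theorem 4

Say that player $i$ can be *held to* $x_i$ if some $(\sigma,\tau_{-i})$ satisfies $\limsup_T\sup_{\tau_i}\gamma_i^T\le x_i$. The next lemma is the usual trigger construction.

**Lemma 4.** Let $|\mathcal S_0|\ge2$ and $x\in\operatorname{conv}u(\mathcal A)$. If each player $i$ can be held to $x_i$, then $x\in NE^\infty_{enc}$.

*Proof.* The main plan is a deterministic sequence of pure profiles whose average utility tends to $x$. The encoder sends 0 as long as the plan is followed. After the first departure, it sends 1 and then the name of a deviator $i$ in $\lceil\log K\rceil$ bits. The strategies that hold $i$ to $x_i$ are then started.

The sum of $u_i-x_i$ over the first $t$ stages of the plan is $o(t)$. Its expectation over the first $t$ stages of the punishment is at most $o(t)$, uniformly in $\tau_i$. Condition on the history up to the start of the punishment. Any deviation then yields an expected total of at most $Tx_i+o(T)$ over $T$ stages, uniformly in the deviation. ∎

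**Part (a).** Equilibrium utilities are feasible, and they satisfy $x_i\ge w_i$ by Theorem 2. The reverse inclusion follows from Theorem 3 and Lemma 4.

**Part (b), sufficiency.** Stationary play holds each player to $\upsilon_i$, so $\operatorname{conv}u(\mathcal A)\cap IR\subset NE^\infty_{enc}$ by Lemma 4. Suppose that $i$ has at most one hidden opponent. His history determines the mixed actions of all his other opponents. The conditional law of $a_{-i}$ is therefore a product, and a best reply at each stage gives him at least $\upsilon_i$.

**Part (b), necessity.** Suppose that players 1 and 2 are hidden from $i$, and let $J=\{1,2\}$. Choose distinct actions $b_0,b_1$ such that neither $B_1$ nor $B_2$ contains both. Choose surjections $f_k:\mathcal A_k\to\{0,1\}$ for $k=1,2$. Set
$$u_i(a)=1-\mathbf 1\{f_1(a_1)=f_2(a_2)=j\}\qquad\text{if }a_i=b_j,$$
and $u_i(a)=0$ for the other actions of $i$. All other players have zero utility. Then $\upsilon_i=3/4$.

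For $j\in\{0,1\}$ and $\theta\in[0,1/8]$, let $c_{j,\theta}$ be the following scheme with constant $V$. Player $k\in J$ gives probability $1/2-\theta$ to $f_k^{-1}(j)$ and is uniform within each fibre of $f_k$. The other opponents play uniformly. These schemes have full support. By compactness, there is $\kappa_1>0$ such that $D_k(c_{j,\theta},b_j)\le-\kappa_1$ for all $\theta\in[0,1/8]$ whenever $b_j\notin B_k$.

Fix $\theta=\min\{1/8,\ \kappa_1/(32\Gamma)\}$. We bound the bracket in (5) for each $\lambda$.

- If $\lambda_1+\lambda_2\le1/(8\Gamma)$, use a scheme in which $f_1(a_1)=f_2(a_2)=V$ is a fair bit. The bracket is at most $1/2+1/8\le3/4-\theta$.
- Otherwise $\lambda_k>1/(16\Gamma)$ for some $k$. Choose $j$ with $b_j\notin B_k$ and use $c_{j,\theta}$, whose losses are all nonpositive. At $b_{1-j}$, the bracket is at most $1-(1/2+\theta)^2\le3/4-\theta$. At $b_j$, it is at most $3/4+\theta-\kappa_1/(16\Gamma)\le3/4-\theta$. At any other action, it is at most 0.

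Hence $w_i^J\le3/4-\theta$. The vector with $x_i=3/4-\theta$ and all other coordinates zero is feasible. It belongs to $NE^\infty_{enc}$ by Theorem 3 and Lemma 4, and it does not belong to $IR$. ∎

## Appendix E. Proofs of the propositions

### E.1 Proof of Proposition 1

**Upper bound on $w_3$.** Let $\Lambda=\lambda_1+\lambda_2$, and let $\beta_1,\beta_2$ be uniform and independent of everything else. If $V$ is constant and $\alpha_1,\alpha_2$ are uniform, the bracket in (5) is at most $3/4-\Lambda h^\star$. If $\alpha_1=\alpha_2=V$ is a fair bit, it is at most $1/2+\Lambda(1-h^\star)$. The average of these two numbers, with weights $1-h^\star$ and $h^\star$, is $(3-h^\star)/4$. So one of them is at most this value.

**Lower bound on $w_3$.** Fix a scheme. Let $Q_{jl}$ be the probability that $(\alpha_1,\alpha_2)=(j,l)$, and let $Q_{jl}(V)$ be the same probability given $V$. Put $\mu=\min\{Q_{00},Q_{11}\}$ and $E=\{\alpha_1=\alpha_2\}$. We claim that
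$$I(V;\alpha_1,\alpha_2)\ge4\mu-1.\tag{16}$$
We may assume $\mu>0$. By the chain rule,
$$I(V;\alpha_1,\alpha_2)\ge\Pr(E)H(\alpha_1|E)-\Pr(E)H(\alpha_1|V,E).$$
We use the standard bounds $2\min\{x,1-x\}\le h(x)\le2\sqrt{x(1-x)}$. The first term on the right is at least $2\mu$. By conditional independence, the subtracted term is at most
$$2\,\mathbb E\sqrt{Q_{00}(V)Q_{11}(V)}=2\,\mathbb E\sqrt{Q_{01}(V)Q_{10}(V)}\le Q_{01}+Q_{10}\le1-2\mu.$$
This proves (16).

Choose $k$ with $h(p_k)=h^\star$. The entropy of $\beta_k$ given its noisy copy is at most $h^\star$. Hence $D_k(c,b)\ge4\mu-1-h^\star$ for both $b$. Also $\max_bu_3(c,b)=1-\mu$. Taking $\lambda_k=1/4$ and the other multiplier zero gives $w_3\ge(3-h^\star)/4$.

**Equilibrium set.** We have $\rho_3\le1<\log3$. Each of players 1 and 2 can be held to 0 by pure actions. Theorems 2 and 3 and Lemma 4 give the stated segment.

Without the encoder, fix the public history. The probability of a pair of private histories of players 1 and 2 is a product of one factor for each player. Their next actions are therefore conditionally independent. This is also true under perfect monitoring, with or without the encoder. In both cases, best replies give player 3 at least $\upsilon_3=3/4$. ∎

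### E.2 Proof of Proposition 2

Each of players 1 and 2 misses only the other's $\beta$, so $\rho_3=\log q$.

Given any law of $(\alpha_1,\alpha_2)$, let $b^\star$ consist of the $m$ most likely values of $\alpha_1$. Let $E=\{\alpha_1=\alpha_2\notin b^\star\}$. Since $\Pr(\alpha_1\in b^\star)\ge m/q$, taking $\lambda=0$ gives $w_3\ge m/q$. Conversely, let $\alpha_1=\alpha_2=V$ be uniform, and let $\beta_1,\beta_2$ be uniform and independent of everything else. Then $D_1=D_2=0$ and $u_3(c,b)=m/q$ for all $b$. So $w_3=m/q$.

Each value of $\alpha_1$ outside $b^\star$ has probability at most $1/m$. Hence $E$ has probability at most $1/m$ under the product of the marginals. This gives $\upsilon_3\ge1-1/m$. Data processing for relative entropy, applied to the indicator of $E$, also gives
$$I(\alpha_1;\alpha_2)\ge\Pr(E)\log m-1.\tag{17}$$

In the repeated game, let player 3 play $b^\star$ for the conditional law given the public history $\Omega^t$. Let $Y_k^t$ be the past actions of player $k$, and put $\Phi^t=I(Y_1^t;Y_2^t|\Omega^t)$. The players randomize independently given their histories, so $I(Y_1^{t+1};Y_2^{t+1}|\Omega^t)=\Phi^t$. By the chain rule,
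$$\Phi^t\ge I(\alpha_{1,t};\alpha_{2,t}|\Omega^t)+I(Y_1^{t+1};Y_2^{t+1}\,|\,\Omega^t,\alpha_{1,t},\alpha_{2,t}).$$
The action of player 3 is a function of $\Omega^t$. Conditioning further on the encoder's symbol increases the last term by at most $\log|\mathcal S_0|$. Therefore
$$\Phi^{t+1}\le\Phi^t-I(\alpha_{1,t};\alpha_{2,t}|\Omega^t)+\log|\mathcal S_0|.$$
Sum over $t\le T$, and use $\Phi^1=0$, $\Phi^{T+1}\ge0$ and (17). We obtain
$$(1-\gamma_3^T)\log m-1\le\log|\mathcal S_0|,$$
which is the claimed bound. ∎
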